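# Certifying the probability of excessive cost in nonlinear systems with random switches

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider discrete-time switched systems with bounded stage costs and nonlinear modes that can only be simulated. The switches follow a known Markov chain that is irreducible and not deterministic. Tree search certifies the expected discounted cost with a gap of order $n^{-(1-\beta)/\beta}$ after $n$ expansions, where $\beta$ is a known complexity measure. We ask how fast it can certify the probability that the cost exceeds a threshold.

For every system and threshold, a greedy planner matches the best certificate that the costs on a search tree can give, up to constant factors in budget and gap. For every system and almost every threshold, it converges strictly faster than the bounds on the expected cost. Below a critical discount factor, it finds the exact probability in finitely many steps at almost every threshold. Above that factor we give its exponent, which is exact at almost every attainable threshold when the costs on the tree are independent with uniformly bounded densities. Finally, for every exponent we determine the largest possible Hausdorff dimension of the set of thresholds that fall short of it. For the exponent of the expected cost, this dimension is $\beta$ itself.

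*Key words:* Switched systems; Markov jump systems; planning; chance constraints; Hausdorff dimension.

## 1 Introduction

Markov jump systems model plants whose dynamics change at random, for example through faults [1]. When the modes are nonlinear and available only through a simulator, performance can be certified by planning. Buşoniu, Daafouz, Bragagnolo and Morărescu [2] use optimistic planning [3,4] to bound the smallest, the largest and the expected discounted cost. They characterize the last problem by a complexity measure $\beta$.

These three costs are the two ends and the mean of one distribution. Specifications often concern another feature of it: the probability of exceeding a given level. We ask whether this probability is harder or easier to certify than the mean. It can be much harder, since an atom at the threshold can defeat every finite tree. Nevertheless, it is almost always easier.

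The answers are governed by the decreasing function

$$\Phi(s)=\frac{\log\varrho(p^{\circ s})}{\log(1/\gamma)},\qquad s\in[0,1]. \tag{1}$$

Here $\gamma$ is the discount factor, $\varrho$ is the spectral radius, and $p^{\circ s}$ is the entrywise power of the transition matrix, with $0^0=0$. The measure $\beta$ is the fixed point of $\Phi$. For bounded costs and an irreducible, nondeterministic chain, our contributions are as follows.

- A greedy planner is optimal among tree certificates, up to constant factors, for each system and threshold (Theorem 7).
- If $\Phi(0)>1$, its convergence exponent at almost every threshold is at least $(1-s_1)/s_1$, where $\Phi(s_1)=1$. This exceeds $(1-\beta)/\beta$. If $\Phi(0)<1$, it stops with the exact answer at almost every threshold (Theorem 9).
- The thresholds with exponent below $a$ form a set of Hausdorff dimension at most $\min\{1,\Phi(1/(1+a))\}$. One system attains this bound for all $a$ at once (Theorems 8 and 10).
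- If $\Phi(0)>1$ and the costs on the tree are independent with uniformly bounded densities, then almost surely no threshold has exponent below $(1-s_1)/s_1$. Almost every attainable threshold has exactly this exponent (Theorem 12).

Threshold probabilities of discounted costs have been studied for finite-state models by dynamic programming [5], and by truncating and rounding the cost [6,7]. Sampling gives statistical guarantees for related risk measures [8]. Our bounds hold surely and need no finite state space.

The closest work is that of Bernard, Cohen, Guyader and Malrieu [9], who bound a failure probability for a Lipschitz function on $[0,1]^m$. They refine only the undecided cells, an idea we reuse. Assuming a bounded density and a regular level set, they obtain the rate $n^{-1/(m-1)}$ for $m\ge2$. For uniform switching, our typical exponent has the same form with $m=\Phi(0)$. We assume nothing about level sets and allow the very unequal probabilities of a Markov chain. To our knowledge, the optimality of the planner, the exponent for general chains and the dimension spectrum are new.

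Several tools come from elsewhere. Counting sequences by probability is classical in Tunstall coding [10] and policy-guided search [11]. Theorem 7 is in the spirit of near-best tree approximation [12] and of instance-dependent certification [13]. Averaging over thresholds is the idea behind the coarea inequality [14] and the counting of expansions in noninteger bases [15]. The second-moment step in Section 5 follows the method used for randomly perturbed attractors [16].

Section 2 states the problem and Section 3 recalls the tree bounds. Section 4 treats arbitrary systems and Section 5 treats random costs. Section 6 works out two examples, and Section 7 concludes.

**List of symbols and notations**

| Symbol | Meaning |
|---|---|
| $M,\ p_0,\ p$ | number of modes, initial and transition probabilities |
| $V,\ t$ | normalized cost, threshold |
| $\lvert u\rvert,\ P(u),\ I(u)$ | depth, probability, cost interval of node $u$ |
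| $v\succeq u$ | $v$ equals $u$ or descends from it |
| $\mathcal T,\ \mathcal L(\mathcal T)$ | expanded nodes, leaves |
| $\varepsilon_n(t),\ \varepsilon^*(n,t)$ | gap of the planner, best possible gap |
| $\alpha(t)$ | convergence exponent at threshold $t$ |
| $\asymp$ | equal up to constant factors |

## 2 Problem statement

Consider the system and cost

$$x_{k+1}=f_{\sigma_k}(x_k),\qquad J=\sum_{k\ge0}\gamma^k g(x_k,\sigma_k),$$

with a fixed initial state $x_0$ and $\gamma\in(0,1)$. The modes $\sigma_k\in\{1,\dots,M\}$ form a Markov chain with known initial distribution $p_0$ and transition matrix $p$. The functions $f$ and $g$ are accessed only by simulation.

**Assumption 1** *The stage costs lie in a known interval $[0,G]$.*

**Assumption 2** *The matrix $p$ is irreducible and has an entry in $(0,1)$.*

Both assumptions hold throughout. No continuity or stability is required. Write $V=(1-\gamma)J/G\in[0,1]$. To the problems PO, PW and PS of [2] we add the following one.

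PT. **Threshold probability:** Given $t\in[0,1)$, find lower and upper bounds on $\pi(t)=P(V>t)$.

Constants $c,C>0$ may change from line to line. They depend on $\gamma,p_0,p$ and on any fixed exponent $s$, but not on the system, threshold or budget.

## 3 Background: Tree bounds for the expected cost

A node is a finite mode sequence $u=(\sigma_0,\dots,\sigma_{d-1})$ of positive probability $P(u)$. The root is the empty sequence. The arc that appends mode $\sigma_k$ carries the reward $r_k=g(x_k,\sigma_k)/G\in[0,1]$. Every continuation of $u$ has $V\in[l(u),b(u)]$, where

$$l(u)=(1-\gamma)\sum_{k<d}\gamma^k r_k,\qquad b(u)=l(u)+\gamma^{d}.$$

The half-open intervals $I(u)=[l(u),b(u))$ are nested along each path.

Expanding a node simulates all its children. We identify a search tree with its finite set $\mathcal T$ of expanded nodes, which is closed under taking ancestors. Its leaves $\mathcal L(\mathcal T)$ partition the infinite sequences. A nonempty tree has at most $M|\mathcal T|$ leaves.

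Averaging $l$ and $b$ over the leaves bounds the mean of $V$, with gap

$$\bar\varepsilon(\mathcal T)=\sum_{u\in\mathcal L(\mathcal T)}e(u),\qquad e(u)=P(u)\gamma^{|u|}.$$

In [2], $\beta$ is the smallest exponent for which the number of nodes with $e(u)\ge\lambda$ is $O(\lambda^{-\beta})$, up to logarithms. We need a precise form of such counts.

Let $\bar p$ be the largest entry of $p$ below one. Any $M$ consecutive transitions include one of probability at most $\bar p$. Otherwise they would contain a cycle of sure transitions, which Assumption 2 excludes. Therefore

$$P(v)\le\bar p\,P(u)\quad\text{if } v\succeq u\text{ and }|v|\ge|u|+M+1. \tag{2}$$

In particular, for $j\ge1$, nodes with $P(u)\ge2^{-j}$ have depth at most $Cj$.

By Perron–Frobenius theory, $\Phi$ is continuous and strictly decreasing, with $\Phi(1)=0$. Let $h$ be a positive right eigenvector of $p^{\circ s}$ for the eigenvalue $\gamma^{-\Phi(s)}$. Let $\nu_s$ be the law of the chain with transitions $\gamma^{\Phi(s)}p(i,j)^s h_j/h_i$ and initial probabilities proportional to $p_0(i)^s$. The factors $h$ telescope, so

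$$\nu_s(u)\asymp P(u)^s\gamma^{\Phi(s)|u|}. \tag{3}$$

**Lemma 3** *For $s\in(0,1]$, every node $u$ and every $\lambda>0$,*

$$\sum_{v\succeq u,\ P(v)\ge\lambda}\gamma^{\Phi(s)(|v|-|u|)}\le C\,\big(P(u)/\lambda\big)^s .$$

*Proof:* By (3), the left side is at most

$$C\,P(u)^s\sum_{v\succeq u,\ P(v)\ge\lambda}\frac{\nu_s(v)}{\nu_s(u)}\,P(v)^{-s}.$$

The last sum is an expectation over an infinite path drawn from $\nu_s$ conditionally on $u$. The quantity averaged is the sum of $P(v)^{-s}$ over the nodes $v\succeq u$ of the path with $P(v)\ge\lambda$. By (2), it is at most $C\lambda^{-s}$ on every path. ■

**Proposition 4** *The measure $\beta$ is the unique solution of $\Phi(\beta)=\beta$, and it lies in $(0,1)$. For every system,*

$$\min_{|\mathcal T|\le n}\bar\varepsilon(\mathcal T)\asymp n^{-\alpha_{\rm mean}},\qquad \alpha_{\rm mean}=\frac{1-\beta}{\beta}.$$

*Proof:* Let $\beta$ be the fixed point, so that $\nu_\beta(u)\asymp e(u)^\beta$. The argument of Lemma 3, with $e$ in place of $P$, shows that $\mathcal T_\lambda=\{u:e(u)\ge\lambda\}$ has at most $C\lambda^{-\beta}$ nodes.

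The leaves of any tree satisfy $\sum e(u)^\beta\asymp1$. Those of $\mathcal T_\lambda$ have $e(u)<\lambda$, so $|\mathcal T_\lambda|\ge c\lambda^{-\beta}$ for $\lambda\le1$. This identifies $\beta$.

For $\lambda=(C/n)^{1/\beta}$, the tree $\mathcal T_\lambda$ has at most $n$ nodes and gap at most $Mn\lambda$. Conversely, Hölder's inequality gives $c\le(Mn)^{1-\beta}\bar\varepsilon(\mathcal T)^\beta$ whenever $|\mathcal T|\le n$. ■

## 4 Solving the threshold problem

### 4.1 An optimal planner

Call a node $u$ *undecided* if $t\in I(u)$. Ancestors of undecided nodes are undecided. A tree gives the bounds

$$\pi^-=\sum_{u\in\mathcal L(\mathcal T),\ l(u)>t}P(u)\ \le\ \pi(t)\ \le\sum_{u\in\mathcal L(\mathcal T),\ b(u)>t}P(u)=\pi^+ .$$

Their gap $\varepsilon(\mathcal T,t)$ is the total probability of the undecided leaves. It cannot increase when nodes are expanded.

The rewards on the tree allow nothing better. Setting all later rewards to $0$ gives probability $\pi^-$, and setting them to $1$ gives $\pi^+$. If distinct nodes have distinct states, both completions are switched systems that reproduce every simulation made: let all modes fix each leaf state, at cost $0$ or $G$.

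All our lower bounds concern these certificates. They do not cover methods that merge coinciding states, use prior knowledge of $f$ and $g$, or allow a probability of error.

**Definition 5** *The best gap and the exponent at threshold $t$ are*

$$\varepsilon^*(n,t)=\min_{|\mathcal T|\le n}\varepsilon(\mathcal T,t),\qquad \alpha(t)=\liminf_{n\to\infty}\frac{\log(1/\varepsilon^*(n,t))}{\log n}\in[0,\infty].$$

The minimizing tree may be chosen with full knowledge of the system. Both functions are Borel in $t$.

**Algorithm 1** Certification of a threshold probability.

1. Start with the root as the only leaf.
2. While an undecided leaf exists and fewer than $n$ nodes have been expanded, expand an undecided leaf of largest probability.
3. Return $\pi^-$ and $\pi^+$.

Let $\varepsilon_n(t)$ be the gap returned. Let $N(t,\lambda)$ be the number of undecided nodes with $P(u)\ge\lambda$.

**Lemma 6**

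*(i) If $n\ge\max\{1,N(t,\lambda)\}$, the algorithm expands all these nodes and $\varepsilon_n(t)\le Mn\lambda$.*

*(ii) If $s\in(0,1)$ and $N(t,2^{-j})\le2^{js+o(j)}$, then $\alpha(t)\ge(1-s)/s$.*

*(iii) If some depth contains $2n$ undecided nodes with $P(u)\ge\lambda$, then $\varepsilon^*(n,t)\ge n\lambda$.*

*Proof:* (i) While one of these nodes is unexpanded, its first unexpanded ancestor, possibly itself, is an undecided leaf of probability at least $\lambda$. So they are all expanded before any other node. At most $Mn$ leaves remain, and the undecided ones have probability below $\lambda$.

(ii) Fix $\eta>0$. For large $n$, take the largest $j$ with $2^{j(s+\eta)}\le n$. Part (i) gives $\varepsilon_n(t)\le2Mn^{1-1/(s+\eta)}$. Now let $\eta\to0$.

(iii) At least $n$ of the nodes are unexpanded. They represent disjoint events, each contained in the event of an undecided leaf. ■

The algorithm cannot foresee which expansions will decide anything. It loses only constant factors nonetheless.

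**Theorem 7** *For every system, threshold $t$, budget $n\ge1$ and $\eta\in(0,1]$,*

$$\varepsilon_{\lceil(1+C/\eta)n\rceil}(t)\le(1+\eta)\,\varepsilon^*(n,t).$$

*In particular, Algorithm 1 attains the exponent $\alpha(t)$.*

*Proof:* Let $\mathcal T$ attain $\varepsilon^*=\varepsilon^*(n,t)$. If $\varepsilon^*=0$, all undecided nodes belong to $\mathcal T$, so the algorithm stops within $n$ expansions.

Otherwise put $\lambda=\eta\varepsilon^*/n$. Every undecided node outside $\mathcal T$ equals or descends from an undecided leaf of $\mathcal T$. Apply Lemma 3 with $s=1$ to these leaves. It gives

$$N(t,\lambda)\le n+C\varepsilon^*/\lambda=(1+C/\eta)n .$$

After this many expansions, every undecided leaf of the algorithm has probability below $\lambda$. At most $n$ of these leaves belong to $\mathcal T$, and they contribute at most $n\lambda=\eta\varepsilon^*$. The others are disjoint events inside the undecided leaves of $\mathcal T$, so they contribute at most $\varepsilon^*$. ■

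### 4.2 Convergence rates

No rate holds at every threshold. If all rewards equal $t$, every node is undecided and the gap stays equal to one. We therefore measure the set of slow thresholds,

$$Z_a=\{t\in[0,1):\alpha(t)<a\}.$$

We use Frostman's lemma [14, Theorem 8.8]. If a Borel set has positive $D$-dimensional Hausdorff measure $\mathcal H^D$, then it supports a nonzero finite measure $\mu$ with $\mu(I)\le|I|^D$ for every interval $I$.

**Theorem 8** *Let $a>0$ and $s=1/(1+a)$. For every system, $\mathcal H^{\Phi(s)}(Z_a)=0$. Hence $\dim_H Z_a\le\min\{1,\Phi(s)\}$.*

*Proof:* Suppose not, and take a Frostman measure $\mu$ on $Z_a$ with $D=\Phi(s)$. By Lemma 3 at the root,

$$\int N(t,\lambda)\,d\mu(t)=\sum_{P(u)\ge\lambda}\mu(I(u))\le\sum_{P(u)\ge\lambda}\gamma^{\Phi(s)|u|}\le C\lambda^{-s}. \tag{4}$$

By Markov's inequality and the Borel–Cantelli lemma, $\mu$-almost every $t$ has $N(t,2^{-j})\le j^22^{js}$ for all large $j$. Lemma 6(ii) then gives $\alpha(t)\ge a$, a contradiction. ■

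When $\Phi(0)>1$, define $s_1\in(0,1)$ and the typical exponent by

$$\Phi(s_1)=1,\qquad \alpha_{\rm typ}=\frac{1-s_1}{s_1}.$$

Since $\Phi(\beta)=\beta<1$, we have $s_1<\beta$ and so $\alpha_{\rm typ}>\alpha_{\rm mean}$.

**Theorem 9** *The following hold for every system.*

*(i) If $\Phi(0)>1$, then $\alpha(t)\ge\alpha_{\rm typ}$ for almost every $t$. Moreover, for each $n\ge1$ and $\eta\in(0,1)$,*

$$\varepsilon_n(t)\le C\,\eta^{-1/s_1}\,n^{-\alpha_{\rm typ}}$$

*outside a set of thresholds of Lebesgue measure at most $\eta$.*

*(ii) If $\Phi(0)=1$, then $\alpha(t)=\infty$ for almost every $t$.*

*(iii) If $\Phi(0)<1$, Algorithm 1 with unlimited budget stops with the exact value $\pi(t)$ for almost every $t$. Its number of expansions, averaged over $t\in[0,1)$, is at most $C$.*

*Proof:* The first claim of (i) is Theorem 8 with $s=s_1$. For the second, use (4) with Lebesgue measure and $\lambda=(C/(\eta n))^{1/s_1}$. Then $N(t,\lambda)\le n$ outside a set of measure $\eta$, and Lemma 6(i) applies.

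In case (ii), $\Phi(s)<1$ for all $s>0$, so every $Z_a$ is a null set.

For (iii), equation (3) with $s=0$ shows that depth $d$ has at most $C\gamma^{-\Phi(0)d}$ nodes. The average number of undecided nodes is therefore

$$\sum_u\gamma^{|u|}\le C\sum_d\gamma^{(1-\Phi(0))d}<\infty .$$

The algorithm expands only undecided nodes. ■

The gain comes from adapting the tree to $t$. For a fixed tree, $\int_0^1\varepsilon(\mathcal T,t)\,dt=\bar\varepsilon(\mathcal T)$, which is at least $c\,n^{-\alpha_{\rm mean}}$ by Proposition 4.

A prescribed threshold $t_0$ may be exceptional. One can then draw $t$ uniformly from $[t_0-\xi,t_0]\subset[0,1)$. The resulting $\pi^+$ is still a sure upper bound on $\pi(t_0)$. The estimate in (i) holds at $t$ with probability at least $1-\eta/\xi$.

### 4.3 Tightness

**Theorem 10** *For any $\gamma,p_0,p$, there is a system with affine contracting modes on $[0,1]$, and distinct states at distinct nodes, such that*

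$$\dim_H Z_a=\min\Big\{1,\Phi\Big(\frac1{1+a}\Big)\Big\}\qquad\text{for all }a>0 .$$

*If $\Phi(0)>1$, this system also has an interval of thresholds on which $\varepsilon^*(n,t)\ge n^{-\alpha_{\rm typ}-o(1)}$.*

The stage cost we construct is bounded, but we do not claim that it is continuous. The idea is to let each block of modes determine the rewards of the next block.

*Proof:* Take $x_0=0$ and $f_i(x)=(x+i)/(M+1)$. The state lists the past modes as nonzero digits in base $M+1$. Distinct nodes thus have distinct states, and we may prescribe all rewards freely. Rewards not specified below are zero.

Fix a mode $i_0$, a node $u$ ending in $i_0$, and $s\in(0,1)$ with $D=\Phi(s)\le1$. Steps 1–4 define rewards below $u$ and a set $K_s$ of dimension at least $D$ on which

$$\varepsilon^*(n,t)\ge n^{1-1/s-o(1)}. \tag{5}$$

*Step 1: equiprobable loops.* A loop of length $k$ is a path of $k$ transitions from $i_0$ to $i_0$. Its weight is the product of its transition probabilities.

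Let $m$ be the period of $p$. For large multiples $k$ of $m$, the chain $\nu_s$ returns from $i_0$ to $i_0$ in $k$ steps with probability at least $c$. Hence the $s$-th powers of the weights of these loops sum to at least $c\gamma^{-Dk}$. Grouping the loops by their transition counts gives at most $(k+1)^{M^2}$ groups, each of constant weight.

Put $k_j=m(j_0+j)$, with $j_0$ large. For each $j\ge1$ we obtain a set $W_j$ of loops of length $k_j$ and common weight $\theta_j$ such that

$$|W_j|\ge c\,\gamma^{-Dk_j}\,\theta_j^{-s}\,k_j^{-M^2}.$$

By (2), and because there are finitely many positive transition probabilities, $\log(1/\theta_j)\asymp k_j$.

Let $B_j=\lceil\gamma^{-Dk_j}\rceil$. Split $W_j$ into $B_{j+1}$ classes, labeled $0,\dots,B_{j+1}-1$, each with at least $R_j=\lfloor|W_j|/B_{j+1}\rfloor$ loops. For $j_0$ large,

$$R_j\ge c\,\theta_j^{-s}k_j^{-M^2}\ge1 .$$

*Step 2: rewards.* Divide the steps after $u$ into blocks of lengths $k_1,k_2,\dots$ If the modes of block $j$ form a loop of $W_j$ with label $y$, give every arc of block $j+1$ the reward $y/(B_{j+1}-1)$.

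Consider the nodes $u\omega_1\cdots\omega_j$ with $\omega_i\in W_i$. Call their intervals the stage-$j$ intervals. They have length $\ell_j=\gamma^{|u|+k_1+\dots+k_j}$ and depend only on the labels of $\omega_1,\dots,\omega_{j-1}$.

Label $y$ of $\omega_j$ moves the left endpoint during block $j+1$ by

$$\frac{y}{B_{j+1}-1}\,(\ell_j-\ell_{j+1}).$$

Each stage-$j$ interval therefore contains $B_{j+1}$ equally spaced stage-$(j+1)$ intervals, the extreme ones touching its ends. Let $K_s$ be the set of points that lie in a stage-$j$ interval for every $j$.

*Step 3: proof of (5).* Let $t\in K_s$. At the end of block $j$ there are at least $R_1\cdots R_j$ undecided nodes, each of probability $Q_j=P(u)\theta_1\cdots\theta_j$. As $j\to\infty$,

$$\log(R_1\cdots R_j)\ge s\log(1/Q_j)-O(j\log j),$$

$$\log(1/Q_j)\asymp j^2,\qquad \log(Q_j/Q_{j+1})=O(j).$$

Fix $\eta\in(0,s)$. For large $n$, take the least $j$ with $Q_j^{-(s-\eta)}\ge2n$. Then $R_1\cdots R_j\ge2n$ and $Q_j=n^{-1/(s-\eta)-o(1)}$. Lemma 6(iii) gives $\varepsilon^*(n,t)\ge nQ_j$. Letting $\eta\to0$ proves (5).

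*Step 4: dimension.* If $D=1$, then $B_{j+1}\ell_{j+1}\ge\ell_j$. The subintervals cover their parent, so $K_s$ is an interval.

If $D<1$, then $B_{j+1}\ell_{j+1}\le\ell_j$ for $j_0$ large, and the intervals of each stage are disjoint. Choose the labels independently and uniformly, and let $\mu$ be the law of the limit point. Each stage-$j$ interval is chosen with probability

$$(B_2\cdots B_j)^{-1}\le(\ell_j/\ell_1)^D .$$

A set of diameter $z\in(\ell_{j+1},\ell_j]$ meets the closures of at most three stage-$j$ intervals. Since $\log\ell_{j+1}/\log\ell_j\to1$, its measure is at most $z^{D-o(1)}$ as $z\to0$.

In particular, $\mu$ has no atoms. It ignores the countably many interval endpoints and is carried by $K_s$. The mass distribution principle gives $\dim_H K_s\ge D$.

*Step 5: all exponents at once.* Take a countable dense subset of $\{s\in(0,1):\Phi(s)\le1\}$, including $s_1$ if $\Phi(0)>1$. Choose a node $u_0$ ending in $i_0$, and two distinct loops $\omega,\omega'$ of equal length. The nodes $u_0\omega^k\omega'$, $k\ge0$, have disjoint subtrees. Carry out the construction for each chosen exponent below a different one of them.

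Let $a>0$ and $s=1/(1+a)$. By (5), $K_{s'}\subset Z_a$ for every chosen $s'>s$. If $\Phi(s)\le1$, letting $s'\downarrow s$ gives $\dim_H Z_a\ge\Phi(s)$. If $\Phi(s)>1$, then $Z_a$ contains the interval $K_{s_1}$. Theorem 8 gives the reverse inequality, and (5) on $K_{s_1}$ gives the last claim. ■

Taking $a=\alpha_{\rm mean}$, so that $s=\beta$, gives the complexity measure of [2] a geometric meaning.

**Corollary 11** *The thresholds at which the probability has a strictly smaller certification exponent than the expected cost form a set of Hausdorff dimension at most $\beta$. For every $\gamma,p_0,p$, some system attains this dimension.*

## 5 Systems with random costs

The system of Theorem 10 is carefully arranged. We now show that independent noise in the costs removes all slow thresholds and makes $\alpha_{\rm typ}$ exact. This covers arbitrarily small perturbations of any system whose nodes have distinct states, provided the perturbed costs stay in $[0,G]$.

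Let $\mathcal V$ be the compact set of values that $V$ takes along infinite paths of the tree. If $t\notin\mathcal V$, König's lemma shows that only finitely many nodes are undecided, so Algorithm 1 stops.

**Theorem 12** *Let $\Phi(0)>1$. Suppose the rewards on the arcs are independent random variables whose densities are bounded by a common constant. Then, almost surely:*

*(i) $\alpha(t)\ge\alpha_{\rm typ}$ for every $t\in[0,1)$;*

*(ii) $\mathcal V$ has positive Lebesgue measure, and $\alpha(t)=\alpha_{\rm typ}$ for almost every $t\in\mathcal V$.*

*Proof:* Write $s=s_1$. The symbols $\Pr$ and $\mathbb E$ refer to the rewards, and constants may depend on the density bound. We repeatedly use one fact.

(F) Let $v$ descend strictly from $u$, and fix all rewards except the one on the first arc from $u$ towards $v$. Then $l(v)$ has conditional density at most $C\gamma^{-|u|}$.

*Part (i).* Put $\lambda=2^{-j}$. Let $d_j\le Cj$ bound the depth of the nodes with $P(v)\ge\lambda$. For a point $z$ of the grid $\gamma^{d_j}\mathbb Z\cap[0,1]$, let $X(z)$ count those nodes that also satisfy $|l(v)-z|\le2\gamma^{|v|}$. Then

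$$\sup_tN(t,\lambda)\le\max_zX(z).$$

Expand $\mathbb E X(z)^j$ as a sum over $j$-tuples of nodes, and add the nodes one at a time. For a new node $v$, let $u$ be its deepest ancestor, possibly itself, on the paths to the earlier nodes. For the first node, let $u$ be the root.

Given the rewards on the earlier paths, $v$ is counted with probability at most $C\gamma^{|v|-|u|}$. This follows from (F) if $v\ne u$ and is trivial otherwise. By Lemma 3, the sum of these bounds over $v\succeq u$ is at most $C\lambda^{-s}$. There are at most $j(d_j+1)$ choices of $u$. Hence

$$\mathbb E X(z)^j\le(Cj^2\lambda^{-s})^j .$$

The grid has at most $e^{Cj}$ points. Markov's inequality, a union bound and the Borel–Cantelli lemma give $\sup_tN(t,2^{-j})=O(j^22^{js})$ almost surely. Lemma 6(ii) proves (i).

*Part (ii).* Define

$$A=\Big\{t:\limsup_{\lambda\to0}\lambda^sN(t,\lambda)>0\Big\}\subset\mathcal V .$$

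If $t\in A$, then for arbitrarily small $\lambda$ a single depth contains at least a constant multiple of $\lambda^{-s}/\log(1/\lambda)$ undecided nodes with $P(v)\ge\lambda$. Lemma 6(iii) gives $\alpha(t)\le\alpha_{\rm typ}$. It remains to show that $A$ has positive measure and contains almost all of $\mathcal V$.

*First moment.* For $\lambda\le1$, the leaves of the tree $\{v:P(v)\ge\lambda\}$ have total $\nu_s$-probability one. By (3), each leaf $w$ has $\nu_s(w)\le C\lambda^s\gamma^{|w|}$. Each parent has at most $M$ children, so for any rewards

$$\int_0^1N(t,\lambda)\,dt=\sum_{P(v)\ge\lambda}\gamma^{|v|}\ge c_0\lambda^{-s}, \tag{6}$$

with a constant $c_0>0$.

*Second moment.* If $u$ is the last common ancestor of $v$ and $v'$, then

$$\mathbb E\,|I(v)\cap I(v')|\le C\gamma^{|v|+|v'|-|u|}.$$

This is immediate if $u$ is one of the two nodes. Otherwise, apply (F) to $v$ and integrate over $I(v')$. Lemma 3 now gives

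$$\mathbb E\int_0^1N(t,\lambda)^2dt\le C\lambda^{-2s}\sum_u\gamma^{|u|}P(u)^{2s}\le C\lambda^{-2s}. \tag{7}$$

The series converges because its terms are comparable to $\nu_s(u)P(u)^s$, and $P(u)$ decays geometrically with depth by (2).

Fix $\Gamma\ge1$. By (7), Fatou's lemma and Markov's inequality, with probability at least $1-C/\Gamma$ there are infinitely many $j$ with

$$\int_0^1\big(2^{-js}N(t,2^{-j})\big)^2dt\le\Gamma .$$

For each such $j$, (6) and the Paley–Zygmund inequality show that $2^{-js}N(t,2^{-j})\ge c_0/2$ on a set of measure at least $c_0^2/(4\Gamma)$. The upper limit of these sets has at least the same measure and lies in $A$. Thus

$$\Pr\{|A|\ge c_0^2/(4\Gamma)\}\ge1-C/\Gamma. \tag{8}$$

In particular, $|A|>0$ almost surely.

*From positive to full measure.* After rescaling $I(u)$ to $[0,1)$, the subtree of a node $u$ is a problem of the same kind. Its initial distribution is a row of $p$, so the constants in (8) can be taken uniform in $u$. Its set $A$, mapped back, is a subset $A_u$ of $A\cap I(u)$.

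Call $u$ *good* if $|A_u|\ge c_0^2\gamma^{|u|}/(4\Gamma)$. This event depends only on the rewards below $u$, and it fails with probability at most $C/\Gamma$.

Consider a node of depth $2d$. Between depths $d$ and $2d$, its path has at least $\lfloor d/M\rfloor$ transitions of probability below one. Each provides a side child off the path, and these children have disjoint subtrees. The probability that some path of depth $2d$ has no good side child in this range is therefore at most

$$M^{2d}(C/\Gamma)^{\lfloor d/M\rfloor}.$$

This is summable in $d$ for $\Gamma$ large. Almost surely, then, every infinite path has good side children at arbitrarily large depths.

Let $t\in\mathcal V$, and let $u$ be a good side child of a path with value $t$. The interval of radius $\gamma^{|u|-1}$ around $t$ contains $I(u)$, so a fixed proportion of it lies in $A$. Hence $t$ is not a density point of the complement of $A$. By Lebesgue's density theorem, $\mathcal V\setminus A$ is a null set. Together with (i), this proves (ii). ■

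## 6 Examples

Both examples are analytical.

**Case 1: Uniform switching** If all probabilities equal $1/M$, then $\Phi(s)=(1-s)\log M/\log(1/\gamma)$. We recover the value $\beta=\log M/\log(M/\gamma)$ from [2]. For $M\gamma>1$,

$$\alpha_{\rm mean}=\frac{\log(1/\gamma)}{\log M},\qquad \alpha_{\rm typ}=\frac{\log(1/\gamma)}{\log(M\gamma)} .$$

To see this rate without random costs, take $M=2$ and $\gamma=2^{-1/k}$ with an integer $k\ge2$. Give the two modes the rewards $0$ and $1$. Grouping the steps modulo $k$ writes $V$ as a sum of $k$ independent uniform variables, as observed by Wintner [17]. Its density $\varphi$ is continuous and is positive exactly on $(0,1)$.

Let $m_d$ be the total probability of the undecided nodes at depth $d$. Write $V=l+\gamma^dV'$, where $l$ is the lower bound at depth $d$ and $V'$ is an independent copy of $V$. Then

$$\varphi(t)\le\|\varphi\|_\infty\gamma^{-d}m_d,\qquad m_d\le P(|V-t|\le\gamma^d)\le2\|\varphi\|_\infty\gamma^d .$$

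For each fixed $t\in(0,1)$, the number of undecided nodes at depth $d$ is thus of order $(2\gamma)^d$. By Lemma 6, the best gap is of order $n^{-1/(k-1)}$, against $n^{-1/k}$ for the mean.

For $k=2$, the gap improves from $n^{-1/2}$ to $n^{-1}$. For $k=34$, so that $\gamma\approx0.98$, the exponent only moves from $1/34$ to $1/33$. The gain is modest when switching is frequent and discounting is weak. □

**Case 2: Minimum dwell time** Suppose each of $M\ge2$ modes must be held for at least $\delta$ steps. After that, it may be kept or replaced by any other mode, each option having positive probability. This is a Markov chain on pairs $(i,c)$, where $c\le\delta$ is the capped dwell time, and our results apply to it.

Let $z\in(0,1)$ solve $z+(M-1)z^\delta=1$. The positive vector $h(i,c)=z^{\delta-c}$ is an eigenvector of $p^{\circ0}$ with eigenvalue $1/z$. Therefore

$$\Phi(0)<1\iff(M-1)\gamma^\delta<1-\gamma .$$

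Beyond this critical dwell time, almost every threshold probability of every system is computed exactly by finitely many simulations. The gap for the expected cost still decays only polynomially, by Proposition 4. When the inequality is strictly reversed, Theorem 10 gives a system with a whole interval of thresholds at which the gap is polynomial. For two modes, the condition is $\delta\ge22$ when $\gamma=0.9$, and $\delta\ge194$ when $\gamma=0.98$. □

## 7 Conclusions and future work

For bounded costs and irreducible, nondeterministic Markov switching, a threshold probability is easier to certify by tree search than the expected cost, at almost every threshold. A greedy planner achieves the best possible exponent on each instance. The function $\Phi$ gives the typical exponent, the onset of finite termination and the largest possible size of each exceptional set. Its fixed point $\beta$ is both the complexity of the mean and the largest possible dimension of the set of thresholds that are harder than the mean.

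We have not determined the best rates for the inverse problem of certifying a quantile. It is also open whether the full spectrum of Theorem 10 can occur with linear modes and quadratic costs. A further direction is to minimize the threshold probability when some of the switches are controlled.
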